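# The Cost of Arc Imbalance in the Agreement Time of Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the persistent graph of a social network determines the speed of continuous-time agreement. Under the arc balance condition of Shi and Johansson, time can be rescaled so that every persistent weight stays in $[1,A]$. On quasi-strongly connected graphs with $n$ nodes, we compare the time needed to halve the disagreement with the corresponding time for unit weights. The worst ratio of the two stays bounded as $n\to\infty$ if and only if $A-1=O\big(n^{-3/2}\sqrt{\log n/\log\log n}\big)$. If unit weights are replaced by arbitrary positive nominal weights, the condition becomes $A-1=O(n^{-3/2})$. We also determine the loss beyond the threshold. For $A=1+n^{-a}$ with $1<a<3/2$, the worst agreement time among graphs whose unit-weight time is at most $n^5$ is $\exp(n^{3/2-a+o(1)})$. Periodic weights achieve this, whereas constant weights in the same range lose at most a factor $O(n)$.

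**Keywords:** Consensus, Persistent Graphs, Arc Balance, Convergence Rate, Lower Bounds

## 1 Introduction

In models of opinion formation going back to DeGroot [1], each individual moves toward the beliefs of those it listens to. The ties may last a long time while the attention given to each of them fluctuates. One would like to predict the behavior of the group from the lasting ties alone.

Shi and Johansson [2] call an arc *persistent* if its weight has infinite integral. They assume *arc balance*: at every instant, any two persistent weights are within a factor $A$ of each other. In continuous time, they prove that agreement is then reached exactly when the persistent graph is quasi-strongly connected. They also bound the rate in terms of the diameter $d_0$ of this graph, and conclude that the graph essentially determines the rate. Later work treats balance over time windows [3] and decaying excitation [4]. A parallel theory uses cut-balance [5, 6].

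The time bound in [2] contains the factor $(4(n-1)A)^{d_0}$, which remains large as $A\to1$. The best possible improvement would be a bound by a constant times the agreement time of the same graph with unit weights. How much imbalance does such a bound tolerate?

Results on Markov chains give partial guidance. Constant relative errors $\delta$ change the stationary distribution by relative amounts $O(n\delta)$ when $n\delta$ is small [7], which suggests a tolerance of order $1/n$. Small constant changes of symmetric weights can increase the mixing time by a factor of order $\log n$ [8]. Time-varying perturbations of reversible chains are studied in [9, 10]. Exponentially slow agreement is possible when the graph itself changes [11]. To our knowledge, the tolerance of a fixed directed graph to time-varying weights has not been determined.

We find its exact worst-case order, which is $n^{-3/2}\sqrt{\log n/\log\log n}$. The lower bound comes from a ring around which two opposite beliefs circulate. A weak periodic modulation of the weights keeps them half a lap apart. Two upper bounds show that this example is extremal. One matches its threshold up to a constant. The other matches the logarithm of its agreement time up to logarithmic factors, for graphs with polynomial unit-weight time and $A-1\le 1/(400n)$.

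Section 2 defines the problem. Section 3 treats the loss above the threshold, and Section 4 locates the threshold. Sections 5 and 6 contain discussions and conclusions.

## 2 Problem Definition

Let $\mathcal G^p=(\mathcal V,\mathcal E^p)$ be a simple digraph with $n\ge2$ nodes. Node $i$ *listens to* $j$ if $(j,i)\in\mathcal E^p$, and $\mathcal N_i$ is the set of such $j$. We always assume that $\mathcal G^p$ is *quasi-strongly connected*: it has a *center*, from which every node is reachable. Beliefs evolve by

$$\dot x_i(t)=\sum_{j\in\mathcal N_i}W_{ij}(t)\,[x_j(t)-x_i(t)],\tag{1}$$

with measurable weights. The disagreement $\mathcal H(t)=\max_ix_i(t)-\min_ix_i(t)$ is non-increasing. Non-persistent arcs are restored in Section 5.1.

Arc balance says that $w\le W_{ij}\le Aw$, where $w(t)$ is the smallest persistent weight. Using $\int w$ as the time variable gives the first assumption below. The second is its weighted version.

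**A1** *(Arc Balance)* $1\le W_{ij}(t)\le A$ for all arcs and all $t$.

**A2** *(Weighted Arc Balance)* $\bar W_{ij}\le W_{ij}(t)\le A\bar W_{ij}$ for all arcs and all $t$, where the *nominal weights* $\bar W_{ij}>0$ are constant.

Under A1 we take $\bar W_{ij}=1$.

**Definition 1.** (a) The *agreement time* $T(W)$ is the least $T$ such that $\mathcal H(t_0+T)\le\mathcal H(t_0)/2$ for all $t_0\ge0$ and all $x(t_0)$. We write $\bar T=T(\bar W)$.

(b) The *worst slowdown* $\rho_n(A)$ is the supremum of $T(W)/\bar T$ over all graphs with $n$ nodes and all weights satisfying A1. The supremum under A2, taken also over the nominal weights, is $\rho_n^*(A)$.

Thus $T(W)$ is the best time constant for the $\epsilon$-agreement of [2] with $\epsilon=1/2$. Throughout,

$$\delta=A-1>0,\qquad \kappa=\delta n^{3/2},\qquad \Lambda=\frac{\log n}{\log\log n}.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the maximum norm and its operator norm. The nominal system is $\dot{\bar x}=L\bar x$, and

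$$P_t=e^{tL},\qquad b(t)=\|LP_t\|.$$

The function $b$ is non-increasing.

For a horizon $T$, the *backward walk* $X_r$ jumps from $u$ to $j\in\mathcal N_u$ at rate $W_{uj}(T-r)$. It represents the solution as

$$x_i(T)=\mathbb E\big[x_{X_T}(0)\mid X_0=i\big].\tag{2}$$

## 3 Slowdown Above the Threshold

Our first result bounds the worst agreement time from both sides.

**Theorem 1.** *Suppose $\delta\le1/(400n)$.*

*(a) For every large $n$ there is a graph with $\bar T\le Cn^4$ on which, whenever $\kappa\ge C\sqrt\Lambda$, some periodic weights satisfying A1 have*
$$T(W)\ge\exp\big(c\kappa/\sqrt\Lambda\big).$$

*(b) On every graph, all weights satisfying A1 have*
$$T(W)\le C\,\bar T\,(2+\bar T)^{C\kappa}.$$

**Remark 1.** Fix $1<a<3/2$ and let $A=1+n^{-a}$. By Theorem 1, the worst agreement time among graphs with $\bar T\le n^5$ is $\exp(n^{3/2-a+o(1)})$.

We use the steepest increase property, conjectured by O'Cinneide and proved by Yao [12]: if $f$ is the density of the absorption time of a continuous-time Markov chain with $n$ transient states, then $f(t)/t^{n-1}$ is non-increasing.

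**Lemma 1.** *For any nominal weights and $0<t\le t'$, we have $P_{t'}\le(t'/t)^{n}P_t$ and $b(t)\le2n/t$.*

*Proof.* By continuity we may assume that $L$ is irreducible. Start the chain at $i$ and absorb it from $j$ at rate $a$. The absorption density divided by $a$ tends to $P_t(i,j)$ as $a\to0$, which gives the first claim. Hence $LP_t\le(n/t)P_t$. The rows of $LP_t$ sum to zero, so the second claim follows. $\square$

### 3.1 Lower Bound

Let $n$ be large and $m=\lfloor n/4\rfloor$. The graph consists of delay stages and a selector.

A *stage* has nodes $0,\dots,g-1$, with entry $0$. Node $l$ listens to $l+1$ and to all earlier nodes of the stage, where node $g$ stands for the exit. This is a standard way to obtain factorial hitting times. Put $\phi(l)=\sum_{j=1}^lj!$. With unit weights,
$$(L\phi)(l)=(l+1)!-\sum_{j=1}^lj\cdot j!=1.$$
So the mean exit time is $\theta=\phi(g)$ from the entry, and at most $\theta$ from any node. Choose the least $g$ with $\theta\ge36m^2$. Then $g\asymp\Lambda$ and $\theta\le Cgn^2$.

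Let $k$ be the largest even integer with $k^2g\le n/4$, and take stages numbered $1,\dots,k^2+k$. The exit of stage $j>1$ is the entry of stage $j-1$. The exit of stage $1$ is a node $o_0$.

The *selector* consists of nodes $o_y$ with $|y|<m$, where $o_y$ listens to $o_{y-1}$ and $o_{y+1}$. Here $o_{\pm m}$ denotes the entry of stage $k^2\pm k$. The unused nodes form a chain in which each listens to the preceding one and the first listens to $o_0$. The node $o_0$ is a center.

A lap of the backward walk takes about $\tau=k^2\theta$, and
$$k^2\asymp n/\Lambda,\qquad cn^3/\Lambda\le\tau\le Cn^3.$$

We also need a *weighted version*. There $g=1$ and $\theta=36m^2$, and each stage is one node listening to its exit with nominal weight $1/\theta$. In that version $k^2\asymp n$.

A lap has timing noise of order $\tau/k$, so the ring has about $k$ distinguishable phases. The selector turns the imbalance $\delta$ into a bias of order $\delta m$ between a short and a long lap. The product $\delta mk$ will be the barrier separating the two beliefs.

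**Proposition 1.** *The following hold for both versions.*

*(a) If $b(t)\le1/(12\tau)$, then $\bar T\le t$.*

*(b) Let $\varepsilon=\delta m\le1/2$. If $\varepsilon k$ exceeds a sufficiently large absolute constant, then some periodic weights satisfying A2 have $T(W)\ge k^2\tau e^{c\varepsilon k}$.*

*Proof.* For selector weights in $[1,A]$ with $\delta m\le 1/2$, the generator applied to $o_y\mapsto y^2$ is at least $2-2\delta m\ge1$. So the time $\zeta$ needed to leave the selector has mean at most $m^2$, from any node and any time.

(a) The nominal walk reaches $o_0$ from any node in mean time at most $m^2+(k^2+k)\theta+n\le3\tau$. Dynkin's formula gives $|y_i-y_{o_0}|\le3\tau\|Ly\|$ for every vector $y$. Taking $y=\bar x(t)$ with $\bar x(0)\in[0,1]^n$ bounds the nominal disagreement at time $t$ by $6\tau b(t)$.

(b) Note that $k\ge2\varepsilon k$ is large. We define the weights in backward time $r$, with period $\tau/2$. During the first half of each period, all jumps $o_y\to o_{y-1}$ have rate $A$. During the second half, all jumps $o_y\to o_{y+1}$ have rate $A$. All other rates are nominal. Once the horizon $T$ is chosen, setting $r=T-t$ defines periodic weights $W(t)$.

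Consider two walks, started at $o_0$ and at the entry of stage $k^2/2$. Let $r_0,r_1,\dots$ be the times at which a walk arrives at $o_0$ from stage $1$, with $r_0=0$ for the first walk. Define their phases, respectively, by
$$\xi_j=\frac{r_j-j\tau}{k\theta}\qquad\text{and}\qquad\xi_j=\frac{r_j-j\tau-\tau/2}{k\theta}.$$
For either walk,
$$\Delta:=\xi_{j+1}-\xi_j=\frac{\zeta}{k\theta}+\sigma+Z,\qquad Z=\frac1k\sum_{l=1}^{k^2+\sigma k}\Big(\frac{H_l}{\theta}-1\Big).$$
Here $\sigma=\pm1$ is the side on which the walk leaves the selector, and the $H_l$ are independent stage durations. Expectations concerning this lap are conditional on the past up to $r_j$.

Kac's moment formula gives $\mathbb EH_l^q\le q!\,\theta^q$ and $\mathbb E\zeta^q\le q!\,m^{2q}$. Expanding the exponential yields $\mathbb Ee^{a(H_l/\theta-1)}\le e^{4a^2}$ for $|a|\le1/2$. Thus, given $(\zeta,\sigma)$, the variable $Z$ is centered and $\mathbb Ee^{\pm2Z}\le e^{32}$. Consequently $\mathbb Ee^{2|\Delta|}\le C_1$ for an absolute constant $C_1\ge1$.

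Suppose $1\le|\xi_j|\le k/8$. For a time at least $k\theta$ after $r_j$, the selector favors the side $-\operatorname{sgn}\xi_j$. If this bias lasted forever, the gambler's ruin formula would give
$$\mathbb E[\sigma\operatorname{sgn}\xi_j]=-\frac{A^m-1}{A^m+1}\le-\frac\varepsilon3.$$
The actual passage can be coupled to that one except on the event $\zeta\ge k\theta$. Since
$$\mathbb P(\zeta\ge k\theta)\le\frac{\mathbb E\zeta}{k\theta}\le\frac1{36k}\le\frac\varepsilon{36},$$
we obtain
$$\mathbb E[\Delta\operatorname{sgn}\xi_j]\le-\frac\varepsilon3+\frac{2\varepsilon}{36}+\frac\varepsilon{36}=-\frac\varepsilon4.\tag{3}$$

Set $\lambda=\varepsilon/(4C_1)$. By Taylor's formula,
$$\mathbb E\cosh(\lambda\xi_{j+1})-\cosh(\lambda\xi_j)\le\lambda\sinh(\lambda\xi_j)\,\mathbb E\Delta+C_1\lambda^2\cosh(\lambda\xi_j).$$
The right side is at most $4C_1\lambda^2$ whenever $|\xi_j|\le k/8$. For $|\xi_j|\ge1$ this follows from (3) and $\cosh\le1+|\sinh|$. For $|\xi_j|<1$, use $|\sinh(\lambda\xi_j)|\le2\lambda$ and $\cosh(\lambda\xi_j)\le2$.

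Also $\mathbb E\cosh(\lambda\xi_0)\le e^{2\lambda^2}\le2$. With $J=\lceil k^2e^{\lambda k/16}\rceil$, optional stopping gives
$$\mathbb P\Big(\max_{j\le J}|\xi_j|>\frac k8\Big)\le\frac{2+8C_1(\lambda k)^2e^{\lambda k/16}}{\cosh(\lambda k/8)}\le\frac1{10},$$
because $\lambda k$ is large.

Take $T=(J+3/4)\tau$, and let $\mathcal D$ be the union of stages $1,\dots,k^2/2$. After $r_J$, a walk enters $\mathcal D$ at time $r_J+\tau/2+e_1$ and leaves it at time $r_J+\tau+e_2$, where $\mathbb Ee_i^2\le C(k\theta)^2$. Both errors are smaller than $\tau/8$ in absolute value, except with probability $C/k^2$.

If $|\xi_J|\le k/8$, then $T-r_J\in[5\tau/8,7\tau/8]$ for the first walk, and $T-r_J\in[\tau/8,3\tau/8]$ for the second. So at time $T$ the first walk is in $\mathcal D$ and the second is outside it, each with probability at least $9/10-C/k^2$. Let $x(0)$ be the indicator of $\mathcal D$. Then (2) gives $\mathcal H(T)>1/2$, and hence $T(W)\ge J\tau$. $\square$

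For the unit-weight graph, Lemma 1 and Proposition 1(a) give $\bar T\le24n\tau\le Cn^4$. Since $\varepsilon k\asymp\kappa/\sqrt\Lambda$, Theorem 1(a) follows.

### 3.2 Upper Bound

All our upper bounds for time-varying weights use the same reduction. Shift the initial time to $0$, and normalize so that $\bar x(0)=x(0)\in[0,1]^n$ and $\mathcal H(0)=1$. The entries of $\bar x(\bar T)$ differ by at most $1/2$. Replacing $x$ by $1-x$ if necessary, we may assume $\bar x(\bar T)\ge1/4$. If in this situation we always have $x(\bar T)\ge\eta>0$, then $\mathcal H$ contracts by $1-\eta$ in every interval of length $\bar T$. Therefore

$$T(W)\le2\bar T/\eta.\tag{4}$$

Assume A2. A *subsolution* is a Lipschitz function $h:[t_0,t_0+T]\to[0,\infty)^n$ with $\dot h\le Lh$ almost everywhere. Fix a node $i$. For $0\le r\le T$, let $p(r)$ be the law of the backward walk started from $i$ at time $t_0+T$, and put $z(r)=h(t_0+T-r)$. Suppressing $r$, define

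$$f_u=p_u\sum_jW_{uj}(z_u-z_j)^+,\qquad d_u=\dot z_u+\sum_jW_{uj}(z_j-z_u).$$

Since $d_u\ge\sum_j(W_{uj}-\bar W_{uj})(z_j-z_u)$, we have

$$p_ud_u\ge-\delta f_u.\tag{5}$$

For a level $y$, set
$$\alpha(y)=\sum_{u:z_u\ge y}p_u,\qquad U(y)=\sum_up_u(z_u-y)^+,\qquad \ell(y)=\sum_{u:z_u\ge y}p_u\sum_jW_{uj}(y-z_j)^+.$$
Note that $f_v\le\ell(z_v)$. We repeatedly use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. The next lemma is a finite-state form of Tanaka's formula.

**Lemma 2.** *Let $\gamma(r)$ be Lipschitz. For almost every $r$ and every $\vartheta\in[0,1]$, put $\chi_u=1,\vartheta,0$ according as $z_u>\gamma$, $z_u=\gamma$, $z_u<\gamma$. Then*

$$\frac d{dr}U(\gamma)+\dot\gamma\sum_u\chi_up_u\ge\sum_u\chi_u\Big(p_u\sum_jW_{uj}(\gamma-z_j)^+-\delta f_u\Big).\tag{6}$$

*In particular, for $\vartheta=1$,*

$$\frac d{dr}U(\gamma)+\alpha(\gamma)\dot\gamma\ge\ell(\gamma)-\delta\sum_{u:z_u\ge\gamma}f_u.\tag{7}$$

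*Proof.* We have $(z_u-\gamma)^+=\chi_u(z_u-\gamma)$, with derivative $\chi_u(\dot z_u-\dot\gamma)$ almost everywhere. By the forward equation for $p$, the left side of (6) equals
$$\sum_u\chi_up_ud_u+\sum_{u,j}p_uW_{uj}\big[(z_j-\gamma)^+-\chi_u(z_j-\gamma)\big].$$
The bracket is at least $\chi_u(\gamma-z_j)^+$. Now apply (5). $\square$

If a subsolution oscillates little, its entrywise square is propagated with a loss of second order in $\delta n$.

**Lemma 3.** *Let $\varepsilon=\delta n\le1/400$, and suppose each coordinate of the subsolution $h$ has at most two monotone pieces. If $a\ge0$ and $x(t_0)\ge a\,h(t_0)^2$, then*
$$x(t_0+T)\ge a\,e^{-900\varepsilon^2}h(t_0+T)^2.$$

*Proof.* By scaling, assume $z_i(0)=1$; the case $z_i(0)=0$ is trivial. By (2), it suffices to show that $E=\sum_up_u(T)z_u(T)^2$ is at least $e^{-900\varepsilon^2}$. We may assume $E\le1$. For $y\ge0$, put
$$\pi(y)=\sup_r\big|\alpha(r,y)-\mathbf 1_{y\le1}\big|,\qquad \Pi(y)=\int_y^\infty\pi,\qquad S_y=\int_0^T\sum_{u:z_u\ge y}f_u\,dr.$$

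Apply (7) to $\gamma=\max(z_v,y)$. Since $\frac d{dr}(1-\gamma)^+=-\mathbf 1_{\gamma\le1}\dot\gamma$,
$$\int_{\{z_v\ge y\}}f_v\,dr\le\Big[U(\gamma)-(1-\gamma)^+\Big]_0^T+\int_0^T\pi(\gamma)|\dot\gamma|\,dr+\delta S_y.$$
The expression in brackets vanishes at $r=0$ and is at most $\Pi(y)$ at $r=T$. The integral on the right is at most $2\Pi(y)$, because $\gamma$ has at most two monotone pieces. Summing over $v$ gives $S_y\le3n\Pi(y)+\varepsilon S_y$, so

$$\delta S_y\le4\varepsilon\,\Pi(y).\tag{8}$$

Let $\Sigma=\int_0^\infty|y-1|\pi(y)\,dy$ and $D=\delta\int_0^\infty S_y\,dy$. Both are finite. Since $\pi\le1$, we have $\Pi(0)\le2\sqrt\Sigma$. Thus (8) gives

$$\delta S_0\le8\varepsilon\sqrt\Sigma,\qquad D\le4\varepsilon\int_0^\infty y\pi(y)\,dy\le4\varepsilon\big(\Sigma+2\sqrt\Sigma\big).\tag{9}$$

Next put $\Gamma(y)=U(T,y)-(1-y)^++\delta S_y$. Inequality (7) for constant curves shows that, for all $r$,
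$$-\delta S_y\le U(r,y)-(1-y)^+\le\Gamma(y).$$
In particular $\Gamma\ge0$. Moreover $\int_0^\infty\Gamma=(E-1)/2+D\le D$.

Apply Markov's inequality to $(z_u-1-w)^+$ and to $(1-w-z_u)^+$ under $p(r)$. Their means are $U(r,1+w)$ and $U(r,1-w)-w+1-U(r,0)$. This gives
$$w\,\pi(1+2w)\le\Gamma(1+w)\quad(w>0),$$
$$w\,\pi(1-2w)\le\Gamma(1-w)+\delta S_0\quad(0<w\le\tfrac12).$$
Integrating and using (9),
$$\Sigma\le4D+2\delta S_0\le16\varepsilon\Sigma+48\varepsilon\sqrt\Sigma.$$
Hence $\sqrt\Sigma\le50\varepsilon$. Finally, $\Gamma\ge0$ implies $E\ge1-2D\ge1-850\varepsilon^2\ge e^{-900\varepsilon^2}$. $\square$

*Proof of Theorem 1(b).* Suppose $x(t)\ge a\,\bar x(t)^2$ at some $t>0$. Let $N=\lceil1/(\delta\sqrt n)\rceil$ and $s=t/N$, and define
$$h_u(t')=\max_{0\le w\le s}\bar x_u(t'+w).$$
This is a subsolution. Indeed, at a point of differentiability with maximizer $w$, we have $\dot h_u=(L\bar x(t'+w))_u\le(Lh)_u$.

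For $t'$ in an interval $[t_0,t_0+s]$, the value $h_u(t')$ is the larger of the maxima of $\bar x_u$ over $[t',t_0+s]$ and over $[t_0+s,t'+s]$. The first is non-increasing in $t'$ and the second is non-decreasing. So $h_u$ has at most two monotone pieces on that interval.

Lemma 1 gives $h(t)\le e^{n/N}\bar x(t)$. Applying Lemma 3 on $N$ consecutive intervals, and then using $h\ge\bar x$, we get
$$x(2t)\ge a\exp\big(-2n/N-900N\delta^2n^2\big)\,\bar x(2t)^2\ge a\,e^{-C\kappa}\,\bar x(2t)^2.$$

The matrix of (1) is at least $L-\delta nI$. Hence $x(t)\ge e^{-\delta n}\bar x(t)\ge e^{-\delta n}\bar x(t)^2$ for $t\le1$. From a suitable $t\le1$, at most $C\log(2+\bar T)$ doublings reach $\bar T$. Thus (4) applies with $\eta=(2+\bar T)^{-C\kappa}/16$. $\square$

## 4 The Critical Imbalance

The bound of Theorem 1(b) depends on $\bar T$, which can be factorially large even for unit weights. In this section we remove that dependence near the threshold and obtain two necessary and sufficient conditions. Let $A_n>1$ be any sequence.

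**Theorem 2.** *We have $\limsup_{n\to\infty}\rho_n^*(A_n)<\infty$ if and only if $A_n-1=O(n^{-3/2})$.*

**Theorem 3.** *We have $\limsup_{n\to\infty}\rho_n(A_n)<\infty$ if and only if*
$$A_n-1=O\left(n^{-3/2}\sqrt{\frac{\log n}{\log\log n}}\right).$$

**Remark 2.** The thresholds differ because, with unit weights, it takes about $\Lambda$ nodes to hold the walk for a polynomially long time. Step 5 of Lemma 5 shows that no graph does this much more economically than the stages of Section 3.1.

### 4.1 Preliminaries

Let $R_s=(I-sL)^{-1}=\int_0^\infty s^{-1}e^{-r/s}P_r\,dr$. A *forest* $F$ is an acyclic set of arcs in which each node listens to at most one other node. Following these choices from $i$ ends at the *root* of $i$. We use the matrix-forest theorem.

**Lemma 4** ([13]). *Choose a forest $F$ with probability proportional to $\prod_{(j,i)\in F}s\bar W_{ij}$. Then $R_s(i,j)$ is the probability that the root of $i$ is $j$.*

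We first need to bound the total movement of nominal solutions.

**Lemma 5.** *For any nominal weights, $\int_0^\infty b(t)\,dt\le Cn$. For unit weights and large $n$, also $\int_{n^{5/2}}^\infty b(t)\,dt\le Cn/\Lambda$.*

*Proof. Step 1: a trace bound.* Put $\nu(s)=\operatorname{tr}(R_s-R_s^2)$. We have $s\,\partial_sR_s=R_s^2-R_s=sLR_s^2$. By Lemma 4, the $(i,j)$ entry of this matrix is the covariance of $|F|$ with the indicator that $i$ has root $j$. There are $n-|F|$ roots, so $\nu(s)=\operatorname{Var}|F|\ge0$. If $F'$ is an independent copy of $F$, integrality gives
$$\|sLR_s^2\|\le\mathbb E\big||F|-|F'|\big|\le\mathbb E\big(|F|-|F'|\big)^2=2\nu(s).$$
Also $\operatorname{tr}R_s$ is non-increasing, and

$$\int_{s_0}^\infty\nu(s)\,\frac{ds}s\le\operatorname{tr}R_{s_0}\le n.\tag{10}$$

Let $Q(t)=tb(t)\le2n$. Call a dyadic time $t\in2^{\mathbb Z}$ *regular* if $b(t/4)\le8b(t)$. For regular $t$, write $Q=Q(t)$ and set
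$$I_t=[t,2t]\ \text{ if }Q\le2^{26},\qquad I_t=\big[2^{14}t/Q^2,\ 2^{16}t/Q^2\big]\ \text{ otherwise}.$$
We claim that

$$Q(t)\le C\nu(s)\qquad\text{for all }s\in I_t.\tag{11}$$

*Step 2: the case $Q\le2^{26}$.* The identity $sLP_t=sLR_s^2\,[(I-sL)P_{t/2}]^2$ gives $Q\le2\nu(s)(1+16Q)^2$, which proves (11).

*Step 3: the case $Q>2^{26}$.* Put $\beta=b(t)$ and $w=1/(256\beta)$, so that $3s\le w\le t/4$. Choose a nominal solution with $\|\bar x(0)\|=1$ and a node $u$ with $\dot{\bar x}_u(t)=\beta$. On $[t/2,t]$, regularity gives $\|\dot{\bar x}\|\le8\beta$ and $\|\ddot{\bar x}\|\le b(t/4)^2\le64\beta^2$.

Run the nominal walk from $u$. Both $M_r=\bar x_{X_r}(t-r)$ and $Y_r=\dot{\bar x}_{X_r}(t-r)$ are martingales. For $r\le t/4$ we have $\mathbb EY_r=\beta$ and $Y_r\le8\beta$, so $\mathbb P(Y_r\ge\beta/2)\ge1/16$.

Let $B_r$ be the event that $|M_{r+a}-M_r|\ge\beta a/4$ for some $a\in[s,w]$. The function $g(r)=\mathbb EM_{\min(r,t)}^2$ is non-decreasing with values in $[0,1]$. Doob's inequality gives
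$$\mathbb P(B_r)\le\sum_{j\ge0}\frac{16\,[g(r+2^{j+1}s)-g(r)]}{\beta^24^js^2},\qquad\text{so}\qquad\int_0^{t/4}\mathbb P(B_r)\,dr\le\frac{64}{\beta^2s}.$$

Let $\mathcal Z$ be the set of nodes $v$ such that the walk from $v$ avoids $v$ throughout $[s,w]$ with probability at least $1/2$. If $X_r=v$ and $Y_r\ge\beta/2$, then $\dot{\bar x}_v\ge\beta/4$ on $[t-r-w,t-r]$. A visit to $v$ during $[r+s,r+w]$ then forces $B_r$. Hence $\mathbb P(X_r\in\mathcal Z)\ge1/16-2\mathbb P(B_r)$, and

$$\int_0^{t/4}\mathbb P(X_r\in\mathcal Z)\,dr\ge\frac t{64}-\frac{128}{\beta^2s}\ge\frac t{128}.\tag{12}$$

For $v\in\mathcal Z$, the quantity $O_a=\int_0^aP_r(v,v)\,dr$ satisfies $O_w\le O_s+O_w/2$. Thus $O_w\le2es\,R_s(v,v)$. This bounds the expected time spent at $v$ in any interval of length $w$. Covering $[0,t/4]$ by at most $t/(2w)$ such intervals, we deduce from (12) that
$$\sum_{v\in\mathcal Z}R_s(v,v)\ge cw/s\ge cQ.$$

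Let $e_1,e_2$ be independent exponential variables of mean $s$. By the strong Markov property,
$$R_s(v,v)-R_s^2(v,v)=R_s(v,v)\,\mathbb P_v\big(X\text{ avoids }v\text{ during }[e_1,e_1+e_2]\big).$$
For $v\in\mathcal Z$, the last probability is at least $\frac12\mathbb P(s\le e_1\le2s,\ e_2\le s)\ge c$. Summing over $v$ proves (11).

*Step 4: summation.* Fix $s$. At most two regular times of the first kind have $s\in I_t$. Those of the second kind satisfy $Q(t)\asymp\sqrt{t/s}$, so their values $Q(t)$ sum to at most a constant times the largest one. Thus (11) gives $\sum_{t:\,s\in I_t}Q(t)\le C\nu(s)$.

Integrate against $ds/s$, using (10) and $I_t\subset[t/n^2,\infty)$. The sum of $Q(t)$ over regular $t\ge t_1$ is then at most $C\operatorname{tr}R_{t_1/n^2}$.

Let $\Sigma(t_1)$ be the sum of $Q(t)$ over all dyadic $t\ge t_1$. It is finite even for $t_1=0$, because $b$ is bounded and decays exponentially. An irregular $t$ has $Q(t)<Q(t/4)/2$. Therefore

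$$\Sigma(4t_1)\le C\operatorname{tr}R_{t_1/n^2}+\tfrac12\Sigma(t_1).\tag{13}$$

Letting $t_1\to0$ gives $\Sigma(0)\le Cn$. Since $\int_t^{2t}b\le Q(t)$, the first assertion follows.

*Step 5: unit weights.* Fix a center $o$, a node $v$ and an integer $q\ge1$. The column $y=R_s(\cdot,v)$ is maximal at $v$ and satisfies $\|Ly\|\le1/s$. Let $\mathcal B_l=\{u:y_v-y_u\le(4q)^l/s\}$. For $u\in\mathcal B_l$,
$$\sum_{j\in\mathcal N_u}(y_v-y_j)\le2|\mathcal N_u|\,(4q)^l/s.$$
If $|\mathcal N_u|\ge2q$, at least half of $\mathcal N_u$ lies in $\mathcal B_{l+1}$, so $|\mathcal B_{l+1}|\ge q$. Otherwise all of $\mathcal N_u$ lies in $\mathcal B_{l+1}$.

Consequently, if $|\mathcal B_q|<q$, then for some $l<q$ the set $\mathcal B_l=\mathcal B_{l+1}$ is closed under listening, and so contains $o$. Whether or not $|\mathcal B_q|<q$, we obtain
$$R_s(v,v)\le\frac1q\sum_uR_s(u,v)+R_s(o,v)+\frac{(4q)^q}s.$$
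Summing over $v$ gives $\operatorname{tr}R_s\le n/q+1+n(4q)^q/s$. With $q=\lfloor\Lambda/10\rfloor$ we have $(4q)^q\le n^{1/10}$. So $\operatorname{tr}R_s\le Cn/\Lambda$ for $s\ge n^{1/4}$.

Iterating (13) from $t_1=n^{9/4}$ now yields $\Sigma(n^{5/2}/2)\le Cn/\Lambda+Cn^{7/8}$. This proves the second assertion. $\square$

We return to the notation of Section 3.2, with $h=\bar x$ taking values in $[0,1]^n$ and $\delta\le1$. For $a\in[0,1]$, define
$$G_a=\min_v\{az_v+U(z_v)\},\qquad s(a)=\sum_{u:\alpha(z_u)\le a}f_u,\qquad S(a)=\int_0^Ts(a)\,dr.$$
Equivalently, $G_a$ is the integral over $[0,a]$ of the decreasing quantile function of $z$ under $p$. It is concave and non-decreasing in $a$, Lipschitz in $r$ uniformly in $a$, and lies in $[0,a]$.

**Lemma 6.** *(a) For each $a$, we have $\dot G_a\ge-\delta s(a)$ almost everywhere.*

*(b) Let $\gamma:[0,T]\to[0,1]$ be Lipschitz, let $0\le a<a'\le1$, and let $E=\{r:a<\alpha(\gamma)\le a'\}$. Then*
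$$\int_E\ell(\gamma)\,dr\le3a'+5\delta S(a')+(a'-a)\int_E|\dot\gamma|\,dr.$$

*Proof.* (a) A minimizing $v$ satisfies $\sum_{z_u>z_v}p_u\le a\le\alpha(z_v)$. Apply (6) to $\gamma=z_v$, choosing $\vartheta$ so that $\sum_u\chi_up_u=a$. The left side equals $\dot G_a$ almost everywhere. Terms with $z_u=z_v$ contribute $\vartheta(1-\delta)f_u\ge0$. Terms with $z_u>z_v$ contribute at least $-\delta f_u$, and they have $\alpha(z_u)\le a$.

(b) Define the Lipschitz function
$$\Psi(r)=\max_{q\in[a,a']}(G_q-q\gamma)-\max_{q\in\{a,a'\}}(G_q-q\gamma).$$
The concave function $q\mapsto G_q-q\gamma$ has slopes in $[-1,1]$, and it attains its maximum $U(\gamma)$ at $q=\alpha(\gamma)$. So $0\le\Psi\le a'$, and $\Psi=0$ off $E$.

On $E$, we have $\Psi=U(\gamma)-G_q+q\gamma$ for some $q\in\{a,a'\}$. By (7), almost everywhere on $E$,
$$\ell(\gamma)\le\dot\Psi+\delta s(a')+(a'-a)|\dot\gamma|+|\dot G_a|+|\dot G_{a'}|.$$
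Integrate over $E$. We have $\int_E\dot\Psi=\Psi(T)-\Psi(0)\le a'$, and part (a) gives $\int_0^T|\dot G_q|\le q+2\delta S(q)$. The claim follows. $\square$

### 4.2 Proof of Theorem 2

*Sufficiency.* The average $G_1$ may drift a long way. We show that some upper quantile average $G_a/a$ cannot.

**Proposition 2.** *Suppose A2 holds and $\delta\le1/(400n)$. Let $x(t_0)=\bar x(t_0)\in[0,1]^n$ and $V=\sum_v\int_{t_0}^{t_0+T}|\dot{\bar x}_v|\,dt$. Then, for every $i$,*
$$x_i(t_0+T)\ge e^{-C(1+\delta^2nV)}\Big(\bar x_i(t_0+T)-\frac18\Big).$$

*Proof.* We may assume that the right side is positive. Put $\varepsilon=200\delta n\le1/2$ and $K=\lceil100\delta V+2/\varepsilon\rceil$. For $0\le k\le K$, let $\beta_k=\beta_0(1-\varepsilon)^{-k}$ and $a_k=\beta_k-\beta_0$, with $\beta_0$ chosen so that $a_K=1$. Then $a_k-a_{k-1}=\varepsilon\beta_k$, and
$$\beta_0\ge(1-\varepsilon)^K\ge e^{-C(1+\delta^2nV)}.$$

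Apply Lemma 6(b) to each curve $z_v$ on $(a_{k-1},a_k]$, and sum over $v$. This gives
$$S(a_k)-S(a_{k-1})\le3n\beta_k+5n\delta S(a_k)+\varepsilon\beta_kV_k,\qquad\text{where }\sum_kV_k\le V.$$
In terms of $\sigma_k=\delta S(a_k)/\beta_k$, this reads
$$\sigma_k-(1-\varepsilon)\sigma_{k-1}\le3n\delta+5n\delta\sigma_k+\varepsilon\delta V_k.$$
Since $\sigma_0=0$, summation yields $195\,n\delta\sum_k\sigma_k\le3n\delta K+200\,n\delta^2V\le5n\delta K$.

Hence some $k\ge K/2$ has $\sigma_k\le1/16$. For this $k$ we have $\beta_k\ge2\beta_0$, so $a_k\ge\beta_k/2\ge\beta_0$. By (2) and Lemma 6(a),
$$x_i(t_0+T)=G_1(T)\ge G_{a_k}(T)\ge a_k\bar x_i(t_0+T)-\frac{\beta_k}{16}\ge a_k\Big(\bar x_i(t_0+T)-\frac18\Big).\qquad\square$$

Lemma 5 gives $V\le Cn^2$. Proposition 2 and (4) then show that $\rho_n^*(A)\le e^{C(1+\kappa^2)}$ for $\delta\le1/(400n)$. If $\kappa$ is bounded, this restriction holds for all large $n$, and sufficiency follows.

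*Necessity.* Suppose $\kappa\to\infty$ along a subsequence. Since $\rho_n^*$ is non-decreasing in $A$, we may replace $\delta$ by $\min\{\delta,1/n\}$, and $\kappa$ still tends to infinity. For the weighted graph of Section 3.1 we have $k^2\asymp n$ and $\bar T\le24n\tau$. Proposition 1(b) gives $T(W)/\bar T\ge c\,e^{c\kappa}\to\infty$. $\square$

### 4.3 Proof of Theorem 3

*Necessity.* Suppose $\kappa/\sqrt\Lambda\to\infty$ along a subsequence. As above, we may assume $\delta\le1/n$. For $t\ge2n^{5/2}$, Lemma 5 gives
$$b(t)\le\frac2t\int_{t/2}^tb\le\frac{Cn}{\Lambda t}.$$
For the unit-weight graph of Section 3.1, we have $k^2\asymp n/\Lambda$ and $\tau\ge cn^3/\Lambda$. So Proposition 1(a) yields $\bar T\le Ck^2\tau$. Proposition 1(b) then gives
$$\rho_n(A)\ge c\exp\big(c\kappa/\sqrt\Lambda\big)\to\infty.$$

*Sufficiency.* The improved estimate in Lemma 5 starts at time $n^{5/2}$. We show that the imbalance has a negligible effect before then.

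**Proposition 3.** *Suppose A1 holds, $n$ is large, $\delta\le n^{-7/5}$ and $T\le n^{5/2}$. If $x(0)=\bar x(0)\in[0,1]^n$, then $x(T)\ge\bar x(T)-Cn^{-1/40}$.*

*Proof.* Write $S=S(1)$. By Lemma 6(a), $x_i(T)\ge\bar x_i(T)-\delta S$. It suffices to show that $S\le Cn^{11/8}$. Put $F_u=\sum_{j\in\mathcal N_u}(z_u-z_j)^+$, so that $f_u\le2p_uF_u$. At each time we cover the nodes by three classes.

(i) *Nodes with $|\mathcal N_u|\le n^{1/4}$.* Let $q(r)=\sum_{u,j}p_uW_{uj}(z_j-z_u)^2$. We have
$$\frac d{dr}\sum_up_uz_u^2=q+2\sum_up_uz_ud_u,$$
so (5) gives $\int_0^Tq\le1+2\delta S$. By the Cauchy–Schwarz inequality, this class contributes to $S$ at most
$$\big(2n^{1/4}T(1+2\delta S)\big)^{1/2}\le Cn^{11/8}(1+\delta S).$$

(ii) *Nodes with $F_u\le\max\{|\dot z_u|,n^{-3}\}$.* By Lemma 5, these contribute at most $2\int_0^\infty b+2Tn^{-3}\le Cn$.

(iii) *All other nodes.* For such a node $u$, put $\omega=F_u/|\mathcal N_u|\ge n^{-4}$. Since
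$$\sum_{j\in\mathcal N_u}|z_j-z_u|=2F_u-\dot z_u\le3F_u,$$
at least $n^{1/4}/2$ nodes $v$ satisfy $|z_v-z_u|\le6\omega$.

For $y\in[-1,1]$, let $\gamma_{v,y}$ be the curve $z_v+y$ truncated to $[0,1]$. Let $\mu(dy)=dy/(|y|+n^{-4})$, which has total mass at most $C\log n$. For each of the nodes $v$ just found, the shifts $y$ with $z_v+y\in[z_u-\omega/2,z_u]\subset[0,1]$ have $\mu$-measure at least $1/15$. For these shifts, the term of $u$ in $\ell(\gamma_{v,y})$ is at least $p_uF_u/2\ge f_u/4$. Therefore
$$\sum_{u\text{ in class (iii)}}f_u\le120\,n^{-1/4}\sum_v\int\ell(\gamma_{v,y})\,\mu(dy).$$

Each curve $\gamma_{v,y}$ has total variation at most $Cn$, by Lemma 5. Also $\ell(\gamma)=0$ whenever $\alpha(\gamma)=0$. Summing Lemma 6(b) over a partition of $(0,1]$ into $\lceil\sqrt n\rceil$ equal intervals gives
$$\int_0^T\ell(\gamma_{v,y})\,dr\le C\sqrt n\,(1+\delta S).$$
So class (iii) contributes at most $Cn^{5/4}(\log n)(1+\delta S)$.

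Altogether $S\le Cn^{11/8}(1+\delta S)$. Since $S$ is finite and $\delta n^{11/8}\le n^{-1/40}$, the claim follows for large $n$. $\square$

Now suppose $\kappa\le B\sqrt\Lambda$ for a fixed $B$, and use the normalization preceding (4). Let $t_0=\min\{\bar T,n^{5/2}\}$, and let $\tilde x$ be the solution of (1) with $\tilde x(t_0)=\bar x(t_0)$. For large $n$, Proposition 3 and the order preservation of (1) give $x(\bar T)\ge\tilde x(\bar T)-Cn^{-1/40}$.

On $[t_0,\bar T]$, Lemma 5 gives $V\le Cn^2/\Lambda$, and hence $\delta^2nV\le CB^2$. By Proposition 2,
$$x(\bar T)\ge\tfrac18e^{-C(1+B^2)}-Cn^{-1/40}.$$
Thus (4) yields $\limsup_n\rho_n(A_n)\le16\,e^{C(1+B^2)}$. $\square$

## 5 Discussions

### 5.1 Relation to the Diameter Bound

The upper bounds extend to the full continuous-time model of [2]. Let $\varphi(t)$ be the total weight of the non-persistent arcs, and let $\omega_0=\exp(-\int_0^\infty\varphi)$. The system matrix is at least that of the persistent part minus $\varphi(t)I$. So every transition matrix is at least $\omega_0$ times that of the persistent part.

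It follows that $\mathcal H$ contracts by $1-\omega_0/2$ on every interval with $\int w\ge T(W)$, where $T(W)$ refers to the rescaled persistent weights. Below the threshold of Theorem 3, the unit-weight agreement time therefore replaces the exponential function of the diameter in [2]. Above the threshold, no such replacement holds for all graphs, even without non-persistent arcs.

### 5.2 Constant vs. Time-varying Weights

The slowdown in Theorem 1(a) requires time variation. The following estimate is in the spirit of [7].

**Proposition 4.** *Constant weights satisfying A2 have $T(W)\le44\,nA^{n-1}\bar T$.*

*Proof.* Take $s=\bar T$. The matrix $R_s$ contracts disagreement by $1-1/(2e)$. By Lemma 4, the resolvent $R_s^W$ of the weights $W$ is at least $A^{1-n}R_s$. So it contracts disagreement by $1-A^{1-n}/(2e)$.

For $x(0)\in[0,1]^n$, Lemma 1 gives $\|x(t)-R_s^Wx(t)\|\le s\|\dot x(t)\|\le2ns/t$. Hence $A^{1-n}\mathcal H(t)/(2e)\le4ns/t$, which proves the claim. $\square$

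Take $A=1+1/(400n)$ on the unit-weight graph of Section 3.1. Every constant choice of weights in $[1,A]$ halves the disagreement in time $O(n^5)$. Alternating periodically between two such choices can require time $\exp(c\sqrt{n/\Lambda})$.

## 6 Conclusions

We determined how much arc imbalance is compatible with bounding the continuous-time agreement time by a constant multiple of its unit-weight value. The worst-case tolerance has order $n^{-3/2}\sqrt{\log n/\log\log n}$, and order $n^{-3/2}$ for general nominal weights. For graphs with polynomial unit-weight time and $A-1\le1/(400n)$, we also found the logarithm of the worst agreement time up to logarithmic factors. The sharp slowdown for larger imbalance and the discrete-time analogue remain open.
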